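# Local Likelihood Density Estimation Beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

How far into the tails does a local likelihood density estimate satisfy $\hat f/f\to1$? We answer this for a class of densities on $R^d$ whose logarithms decay like $-|x|^\alpha$, with matching bounds on $p+1$ derivatives. Convergence is required uniformly over the class. The fit has degree $p\ge1$ and uses a slowly growing number $k$ of nearest neighbors.

If a product kernel is turned so that a vertex of its window faces the data, the estimate is consistent in ratio wherever $nf(x)\ge\exp\{-o((\log n)^{p/(p+1)})\}$. This region extends well beyond the sample, and no estimator can go further. At points with $\log k\ll-\log nf(x)\ll\log n$ the estimate attains the exact minimax constant. With a spherical kernel and $d\ge2$, the exponent $p/(p+1)$ falls to $2p/(3p+1)$. Linear estimators fail once $nf(x)$ is smaller than every power of $1/\log n$.

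Some key words and phrases: Density estimation; Extrapolation; Local likelihood; Minimax constants; Product kernels.

## 1 Introduction

Local likelihood density estimation was developed by Loader (1996) and Hjort and Jones (1996). Its large sample theory has been extended by Park, Kim and Jones (2002) and Strähl, Ziegel and Dümbgen (2018), and Hall and Tao (2002) compare its integrated error with that of kernel estimates. One of the main arguments for the method is its behavior in the tails. For tails like $\exp(-x^\alpha)$, Loader's Table 1 shows that the relative efficiency of kernel estimates tends to zero as $x\to\infty$.

That comparison lets $n\to\infty$ before $x\to\infty$, so the fitting point is always surrounded by observations. But a nearest neighbor bandwidth defines the estimate everywhere, including places where there are no data.

This paper determines how far the estimate can be trusted there, over a smoothness class with tails of this type. The estimates and the class are defined in section 2. Section 3 shows that a suitably oriented product kernel gives ratio consistency on the largest possible region, and attains the exact minimax constant in a range of points outside the sample. Section 4 shows that spherical kernels have a worse rate when $d\ge2$ and $p\ge2$. Linear estimators are treated in section 5, where the results are collected in a table.

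Extrapolation beyond a sample is usually studied through extreme value theory. For $d=p=1$ our fit is a weighted form of the exponential tail method of Weissman (1978). Albert, Dutfoy and Girard (2020) analyze the deterministic error of such methods for quantiles. In several dimensions, Cai, Einmahl and de Haan (2011) extrapolate regularly varying densities, and de Valk (2016) estimates very small probabilities with ratio consistency for their logarithms. Here the tails are light, no limiting shape is assumed, and the density itself is estimated in ratio.

Two other papers are related. Daskalakis et al. (2021) use log-polynomials of growing degree to extrapolate a truncated density on a fixed bounded domain. Ryter and Dümbgen (2024) study the tails of the log-concave maximum likelihood estimate, which vanishes outside the range of the sample. We know of no earlier results on local likelihood outside the data, or on the effect of window shape there.

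## 2 The Estimates and the Tail Model

Let $X_1,\ldots,X_n$ be independent with density $f=e^g$ and distribution $F$ on $R^d$. Fix a degree $p\ge1$. We write $\Lambda=\log n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The letters $c$ and $C$ denote positive constants which may change from line to line.

For a fitting point $x$, bandwidth $h$ and orthogonal matrix $O$, put $K_x(u)=K(O^T(u-x)/h)$. The *window* is $W=\{u:K_x(u)>0\}$. Loader's estimate is $\hat f(x)=\exp\hat P(x)$, where $\hat P$ maximizes

$$\mathcal L(P)=\sum_{j=1}^nK_x(X_j)P(X_j)-n\int K_x(u)e^{P(u)}du \tag{1}$$

over polynomials of degree at most $p$. The estimate is zero if there is no maximizer.

Let $K_0$ be bounded, even, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$. Suppose $K_0(1-s)\sim c_0s^\kappa$ as $s\downarrow0$, with $c_0>0$ and $\kappa\ge0$. The uniform, Epanechnikov and tricube weights all qualify. We always take $h$ to be the largest bandwidth for which the window contains at most $k$ observations, where

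$$\log\Lambda\ll\log k\ll\Lambda^{1/2}. \tag{2}$$

One choice is $k=\lceil\exp\{(\log\log n)^2\}\rceil$.

**Definition 1** *The spherical estimate $\hat f_S$ uses $K(v)=K_0(|v|)$. The vertex estimate $\hat f_V$ uses $K(v)=\prod_iK_0(v_i)$, with $O$ chosen so that a vertex of the cubical window lies on the ray from $x$ through the mean of the observations in the spherical window. If this ray is undefined, $O$ is arbitrary.*

The direction used is the mean shift of Fukunaga and Hostetler (1975). When $d=1$, both estimates are the ordinary nearest neighbor local likelihood estimate.

Write $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\|D^jg\|=\sup_{|e|=1}|\partial_e^jg|$. Fix positive constants $\alpha,B,M$. The class $\mathcal F$ consists of densities for which $D^pg$ is locally Lipschitz and

$$\begin{aligned}
\|D^jg(u)\|&\le B\langle u\rangle^{\alpha-j},\qquad 0\le j\le p,\\
\|D^{p+1}g(u)\|&\le M\langle u\rangle^{\alpha-p-1}\quad\text{a.e.},\\
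-u^T\nabla g(u)&\ge\langle u\rangle^\alpha/B-B.
\end{aligned} \tag{3}$$

A density is *interior* if it satisfies (3) with smaller values of both $B$ and $M$. We assume throughout that an interior density exists.

**Example:** Suppose $g$ is smooth and, outside a compact set, equals a constant minus a positive homogeneous function of degree $\alpha$. Then (3) holds for large $B$ and $M$. This includes every nonsingular normal density.

Define the *depth* of $x$ to be

$$\tau(x)=-\log\{nf(x)\}.$$

Integrating the last line of (3) along rays gives

$$-B\langle u\rangle^\alpha\le g(u)\le C-c\langle u\rangle^\alpha. \tag{4}$$

Thus $F$ has mass at most $n^{-2}$ outside a ball of volume $\Lambda^C$. The expected number of observations deeper than $t$ is at most $\Lambda^Ce^{-t}+n^{-1}$, so the sample ends at depth $O_p(\log\Lambda)$.

**Definition 2** *An estimator $\tilde f$ reaches depth $t_n\ge0$ if*

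$$\sup_{x:\,\tau(x)\le t_n}|\tilde f(x)/f(x)-1|\to0$$

*in probability, uniformly over $f\in\mathcal F$.*

The proofs use a local unit of length. Suppose $-\Lambda/2\le\tau(x)\le\Lambda$. By (3) and (4), $\langle x\rangle^\alpha\asymp\Lambda$ and $\lambda=|\nabla g(x)|\asymp\Lambda/|x|$. In *tail units*, lengths are measured in multiples of $1/\lambda$. Then $|x|\asymp\Lambda$, and the bound in (3) on the $j$th derivative near $x$ has order $\Lambda^{1-j}$. On any ball of radius $o(\Lambda)$ about $x$,

$$\nabla g=-e+o(1),\qquad\|D^2g\|\le C/\Lambda,\qquad\|D^{p+1}g\|\le(1+o(1))\epsilon. \tag{5}$$

Here $e$ is a unit vector, and $\epsilon\asymp\Lambda^{-p}$ is the value at $x$ of the second bound in (3), expressed in tail units. The expected number of observations per unit volume at $u$ is $\exp\{-\tau(u)+O(\log\Lambda)\}$.

These orders also give a rule for constructing members of $\mathcal F$. Start with an interior log density. Add a function supported within $o(\Lambda)$ of $x$, whose derivatives of orders $0\le j\le p$ are $o(\Lambda^{1-j})$, and renormalize. The normalizing constant tends to 1. For large $n$ the result therefore belongs to $\mathcal F$, provided the bound on $D^{p+1}g$ is respected.

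## 3 Asymptotic Theory

Lemma 1 controls the random part of the fit for all windows at once, and Lemma 2 locates the fitted polynomial. Theorem 1 bounds the error of the vertex estimate. Theorem 2 shows that the bound cannot be improved.

**Lemma 1** *For each $f$ there is an event $\mathcal E_n$, of probability at least $1-n^{-2}$, on which the following hold. For every spherical or rotated cubical window with $N=nF(W)\ge\Lambda$, and every polynomial $Q$ of degree at most $p$,*

$$\Big|\sum_jK_x(X_j)Q(X_j)-n\int K_xQf\Big|\le C\sqrt{N\Lambda}\,\sup_W|Q|. \tag{6}$$

*The same bound holds with the indicator of $W$ in place of $K_x$. Moreover, $N=(1+o(1))k$ uniformly over the nearest neighbor windows. The constants do not depend on $f$.*

**Proof:** Intersections of at most one ball and $2d$ half-spaces, open or closed, form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, section 5.1), with probability at least $1-n^{-2}$ every set $U$ in the class satisfies

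$$|\#\{j:X_j\in U\}-nF(U)|\le C\{\sqrt{nF(U)\Lambda}+\Lambda\}.$$

Let this event be $\mathcal E_n$. The product of $K(v)$ and a monomial in $v$ is a signed mixture, of bounded total mass, of indicators of such sets lying inside the window. The coefficients of $Q$ as a polynomial in $v=O^T(u-x)/h$ are at most $C\sup_W|Q|$. This gives (6).

A nearest neighbor window contains at most $k$ points, and every enlargement contains more. Since $F(W)$ is continuous in $h$ and $k\gg\Lambda$, the last assertion follows. $\square$

The arguments from now on are deterministic on $\mathcal E_n$. To prove a uniform bound it is enough to take an arbitrary sequence of densities, fitting points and samples in $\mathcal E_n$, and verify the bound along some subsequence.

Given such a sequence, introduce affine coordinates $u=v+Hz$, in which the nearest neighbor window becomes a set $Z$. On $Z$ write

$$K_x(u)=K^*w(z),\qquad g(u)=g^*+T(z)+R(z),$$

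where $K^*$ and $g^*$ are constants and $T$ is a polynomial of degree at most $p$. Set $w=R=0$ off $Z$. For a polynomial $S$, let $\|S\|$ be the Euclidean norm of its coefficients in $z$.

**Lemma 2** *Suppose $K^*\ge\Lambda^{-C}$ and $\Lambda^{-C}\le\rho\to0$. Suppose that on $Z$,*

$$|z|\le\Lambda^C,\quad w\le C(1+|z|)^C,\quad\max(T,T+R)\le C-c|z|,\quad|R|\le C\rho(1+|z|)^{p+1}.$$

*Suppose also that $we^T\to\pi$ almost everywhere, with $\int\pi>0$. Then for large $n$ the maximizer of (1) exists, and*

$$\hat P=g^*+T+S,\qquad\|S\|=O(\rho).$$

*If in addition $\rho\sup_Z|z|^{p-1}\to0$, then*

$$\|S-\Pi R\|=o(\rho), \tag{7}$$

*where $\Pi$ is the orthogonal projection in $L^2(\pi)$ onto polynomials of degree at most $p$.*

**Proof:** Let $A(z)$ be the vector of monomials, $S=s^TA$ and $m=nK^*e^{g^*}|\det H|$, with $H$ in the original units. Then

$$\frac{\mathcal L(g^*+T+S)-\mathcal L(g^*+T)}m=s^Tb-\int we^T(e^S-1-S)\,dz, \tag{8}$$

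where

$$b=\xi+\int we^T(e^R-1)A\,dz,\qquad\xi=\frac1m\Big\{\sum_j(K_xA)(X_j)-n\int K_xAf\Big\}.$$

Since $\int_Ze^{T+R}\le C$, we have $m\ge\Lambda^{-C}nF(W)$. By (6) and (2), $|\xi|\le\Lambda^Ck^{-1/2}=o(\rho)$. The bounds on $w$, $T$ and $R$ then give $|b|=O(\rho)$.

The integrand in (8) is nonnegative. By restricting it to a large fixed ball and using $we^T\to\pi$, we see that the integral is at least $c\|S\|^2$ for $\|S\|\le1$. Hence (8) is negative on a sphere $\|S\|=C\rho$. It is concave and vanishes at $S=0$, so its maximum is attained inside that sphere.

The likelihood equations are $\int we^T(e^S-e^R)A\,dz=\xi$. Under the additional condition, $|S(z)|\le o(1)(1+|z|)$ on $Z$. The functions

$$\rho^{-1}\{we^T(e^S-e^R)-\pi(S-R)\}A$$

are therefore dominated by $C(1+|z|)^Ce^{-c|z|}$, and they tend to zero almost everywhere. Thus $\int\pi(S-R)A\,dz=o(\rho)$, which is (7). $\square$

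For points of positive depth, define in the original units

$$\Delta_f(x)=\frac{M\langle x\rangle^{\alpha-p-1}}{(p+1)!}\left(\frac{\tau(x)}{|\nabla g(x)|}\right)^{p+1}.$$

In the notation of (5) this is $\epsilon\,\tau(x)^{p+1}/(p+1)!$, which has order $\tau(x)^{p+1}/\Lambda^p$.

**Theorem 1** *Assume (2), let $\log k\ll t_n\ll\Lambda$ and fix $\delta>0$. For large $n$ and every $f\in\mathcal F$, the following hold with probability at least $1-n^{-2}$:*

$$\sup_{\tau(x)\le t_n}\left|\log\frac{\hat f_V(x)}{f(x)}\right|\le C\,\frac{t_n^{p+1}}{\Lambda^p}, \tag{9}$$

*and, simultaneously for all $x$ with $\delta t_n\le\tau(x)\le t_n$,*

$$\left|\log\frac{\hat f_V(x)}{f(x)}\right|\le(1+\delta)\Delta_f(x). \tag{10}$$

**Remarks:**

i) The estimate uses none of $\alpha$, $B$ and $M$. To first order, $\tau(x)/|\nabla g(x)|$ is the distance from $x$ to the contour $nf=1$. So $\Delta_f(x)$ is the Lagrange bound for Taylor extrapolation from that contour.

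ii) Suppose $g(u)=\text{const}-|u|^\alpha$ for large $|u|$, and $\tau(x_n)\sim b\Lambda^{p/(p+1)}$ with $b>0$. Equations (11) and (12) below give

$$\frac{\hat f_V(x_n)}{f(x_n)}\to\exp\left\{\binom{\alpha}{p+1}\Big(\frac b\alpha\Big)^{p+1}\right\}$$

in probability. For a local linear fit to spherical normal data the limit is $\exp(b^2/4)$.

iii) No rotation is needed for the rate at points where all coordinates of $e$ are bounded away from zero. For the usual product kernel at such points, the same proof gives (10) with an extra factor $(\sqrt d/\sum_i|e_i|)^{p+1}$.

**Proof of Theorem 1:** In each case below, $g^*=g(v)$ and $g^*+T$ is the Taylor polynomial of $g$ of degree $p$ at $v$.

First suppose $nf(x)\ge\sqrt n$. Within unit distance of $x$, the derivatives in (3) are at most $\Lambda^C$. A window of bandwidth $n^{-1/(3d)}$ has expected count at least $cn^{1/6}\gg k$, so $h\le n^{-1/(3d)}$. Apply Lemma 2 with $v=x$, $H=hO$, $K^*=1$, $\pi=K$ and $\rho=\Lambda^{-p}$. The error is $S(0)=O(\Lambda^{-p})$.

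For the remaining points we use tail units. By (5), the ball of radius $2t_n$ about $x$ has expected count at least $\exp\{(1-o(1))t_n\}\gg k$. Both the spherical and the cubical bandwidth are therefore at most $2t_n$, and (5) holds throughout both windows.

If $h$ is bounded, again take $v=x$, $H=hO$ and $K^*=1$, now with $\rho=\epsilon$. Along a subsequence $T$ converges to a linear function. Lemma 2 gives an error $O(\Lambda^{-p})$.

Now suppose $h\to\infty$. The spherical bandwidth $r$ is at least $h$. On the spherical window, $g(u)-g(x)=-e^T(u-x)+o(r)$. The conditional distribution of $(X-x)/r$ in that window therefore converges to a point mass at $-e$. By Lemma 1, the mean of the observations in it is $x-re+o(r)$. The selected vertex of the cube is consequently

$$v=x-\sqrt d\,h\,(e+o(1)).$$

Let $z\in(0,2h)^d$ be orthonormal coordinates along the edges from $v$. By (5), uniformly on the window,

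$$T+R=-(1+o(1))\,d^{-1/2}\sum_iz_i,\qquad|R(z)|\le(1+o(1))\frac{\epsilon|z|^{p+1}}{(p+1)!}.$$

Since $\epsilon h^p\to0$, we have $R=o(|z|)$. Taking $K^*=h^{-d\kappa}$ gives $w\le C\prod_iz_i^\kappa$ and $w\to c_0^d\prod_iz_i^\kappa$. So Lemma 2 applies with $\rho=\epsilon$. The fitting point has coordinates $z_x=(h,\ldots,h)$, and

$$\log\frac{\hat f_V(x)}{f(x)}=S(z_x)-R(z_x)=-R(z_x)+O(\epsilon h^p). \tag{11}$$

Since $h\le2t_n$, this completes the proof of (9).

Finally suppose $\tau(x)\ge\delta t_n$. Windows of bounded size have expected count tending to zero, so $h\to\infty$. The logarithm of the expected count in the cube is $-\tau(v)+O(\log\Lambda)$. By Lemma 1 and (5),

$$\log k=-\tau(x)+(1+o(1))|x-v|+O(\log\Lambda). \tag{12}$$

Thus $|z_x|=|x-v|\sim\tau(x)$, and (10) follows from (11). $\square$

**Theorem 2** *Let $f_0$ be interior, and let $x_n$ have depth $\tau_n$ under $f_0$, where $\log\Lambda\ll\tau_n\ll\Lambda$. Fix $\delta>0$. For large $n$ there are densities $f_+,f_-\in\mathcal F$ under which $x_n$ has depth $(1+o(1))\tau_n$, such that $\Delta_{f_\pm}(x_n)\sim\Delta_{f_0}(x_n)$ and*

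$$\inf_{\tilde f}\max_{f\in\{f_+,f_-\}}P_f\left\{\left|\log\frac{\tilde f(x_n)}{f(x_n)}\right|\ge(1-\delta)\Delta_f(x_n)\right\}\ge\frac12-o(1).$$

*The infimum is over all estimators. A nonpositive estimate is assigned infinite error.*

**Remarks:**

i) Theorems 1 and 2 show that the vertex estimate is asymptotically minimax at depths $\log k\ll\tau\ll\Lambda$, including the constant, for every admissible $K_0$. Taking $\tau_n=t_n/2$ shows that the rate in (9) is also optimal.

ii) The proof uses Le Cam's two point method. As in Donoho (1994), an exact constant is available because the problem reduces to one of deterministic recovery.

**Proof of Theorem 2:** Use the tail units of $f_0$ at $x=x_n$, and write $g_0=\log f_0$. Fix $\theta<1$ with $\theta^{p+2}>1-\delta$. Put $v=x-\theta\tau_ne$ and $z=u-v$, and let $P_0$ be the Taylor polynomial of $g_0$ of degree $p$ at $v$.

Given $\eta>0$, choose a smooth $\chi$ with values in $[0,1]$, equal to 1 for $|z|\le\tau_n$ and to 0 for $|z|\ge C_\eta\tau_n$, such that

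$$\|D^j\chi(z)\|\le\eta|z|^{-j},\qquad1\le j\le p+1.$$

A sufficiently slowly decreasing function of $\log(|z|/\tau_n)$ will do. Let $f_\pm$ be proportional to $e^{g_\pm}$, where

$$g_\pm=(1-\chi)g_0+\chi\left\{P_0\pm\frac{\theta\epsilon\,(e^Tz)_+^{p+1}}{(p+1)!}\right\}.$$

On the support of $\chi$, the $j$th derivative of the difference between $g_0$ and the expression in braces is at most $C\epsilon|z|^{p+1-j}$. By Leibniz's rule,

$$\|D^{p+1}g_\pm\|\le(1-\chi)\|D^{p+1}g_0\|+\chi\theta\epsilon+C\eta\epsilon.$$

Since $f_0$ is interior, we can fix $\eta$ so that this is at most $(1-c)\epsilon$ on that support. For $j\le p$, the $j$th derivative of $g_\pm-g_0$ is $O(\epsilon\tau_n^{p+1-j})=o(\Lambda^{1-j})$. Hence $f_\pm\in\mathcal F$ by the rule at the end of section 2. The depth of $x$ changes by $o(\tau_n)$ and the gradient by $o(1)$, so $\Delta_{f_\pm}(x)\sim\Delta_{f_0}(x)$.

The functions $g_+$ and $g_-$ differ only where $e^Tz>0$ and $|z|\le C_\eta\tau_n$. There both give depth at least $(1-\theta-o(1))\tau_n$. This set has volume at most $\Lambda^C$ and $\tau_n\gg\log\Lambda$, so $\int|e^{g_+}-e^{g_-}|=o(1/n)$. The total variation distance between the two laws of the sample thus tends to zero. On the other hand,

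$$\log\frac{f_+(x)}{f_-(x)}=(2+o(1))\,\theta^{p+2}\Delta_{f_0}(x).$$

The two events on which the estimator has error less than $(1-\delta)\Delta_{f_\pm}(x)$ are therefore disjoint for large $n$. Their respective probabilities sum to at most $1+o(1)$. $\square$

## 4 Spherical Windows

Near a vertex, the observations in the window occupy a region of bounded size in tail units. A ball of radius $h$ meets the data in a cap of bounded thickness but of width $\sqrt h$. Variation of $g$ across this cap enters the fitted coefficients in the normal direction, and is then extrapolated to the center. The next theorem measures the cost. Its parabolic scaling is similar to that of the Gauss-exponential limits in Balkema and Embrechts (2007).

**Theorem 3** *Assume (2), let $d\ge2$ and $\log k\ll t_n\ll\Lambda$, and put*

$$E_n=\sup_{\tau(x)\le t_n}\left|\log\frac{\hat f_S(x)}{f(x)}\right|.$$

*For large $n$ and every $f\in\mathcal F$, with probability at least $1-n^{-2}$,*

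$$E_n\le C\,t_n^{(3p+1)/2}/\Lambda^p. \tag{13}$$

*If also $t_n^{(3p-1)/2}\ll\Lambda^p$, then for each large $n$ there is an $f\in\mathcal F$ under which, with probability at least $1-n^{-2}$,*

$$E_n\ge c\,t_n^{(3p+1)/2}/\Lambda^p. \tag{14}$$

**Remarks:**

i) The loss relative to (9) is a factor $t_n^{(p-1)/2}$. There is no loss of rate for local linear fitting.

ii) The lower bound concerns the worst case over $\mathcal F$. A particular smoother density may be estimated more accurately.

**Proof of Theorem 3:** Points with $nf(x)\ge\sqrt n$, and points with bounded $h$ in tail units, are handled as in Theorem 1. So suppose $h\to\infty$, and recall that $h\le2t_n$.

Let $v$ maximize $g$ over the closed window. By (5), $v$ lies on the boundary, and $\nabla g(v)=-\lambda'e'$ with $e'=(x-v)/h$ and $\lambda'\to1$. Use coordinates $z=(\zeta,y)$ defined by

$$u=v+\zeta e'+\sqrt h\,y,\qquad y\perp e'. \tag{15}$$

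On the window, $|u-v|^2\le2h\zeta$, and so $|y|^2\le2\zeta\le4h$. Let $g^*=g(v)$, and let $g^*+T$ be the Taylor polynomial at $v$. From (5),

$$T+R=-\lambda'\zeta+O(h\zeta/\Lambda),\qquad|R|\le C\epsilon(h\zeta)^{(p+1)/2}\le C\epsilon h^p\zeta=o(\zeta).$$

Also $h-|u-x|\le\zeta$, and $h-|u-x|\to\zeta-|y|^2/2$ for fixed $z$. Lemma 2 therefore applies with $K^*=h^{-\kappa}$,

$$\rho=\epsilon h^{(p+1)/2},\qquad\pi(z)=c_0(\zeta-|y|^2/2)^\kappa e^{-\zeta}\,I(\zeta>|y|^2/2).$$

The fitting point is $z=(h,0)$. The error there is $O(\rho h^p+\epsilon h^{p+1})$, which proves (13).

For (14), we first find a smooth, compactly supported $\psi(y)$ for which the coefficient $\beta$ of $\zeta^p$ in $\Pi\psi$ is nonzero. Normalize $\pi$ to be a probability density. Then $\zeta$ has a gamma distribution, and $y/\sqrt\zeta$ is symmetric and independent of $\zeta$. Let $L_p$ be the monic orthogonal polynomial of degree $p$ for $\zeta$.

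For any monomial in $z$ of degree at most $p$, other than $\zeta^p$, the conditional expectation given $\zeta$ is a polynomial of degree less than $p$. That monomial is thus orthogonal to $L_p(\zeta)$. It follows that

$$\beta=E\{\psi(y)L_p(\zeta)\}/E\{L_p(\zeta)^2\}.$$

Now $\zeta-|y|^2/2$ is independent of $y$, so $E\{L_p(\zeta)\mid y\}$ is a monic polynomial of degree $p$ in $|y|^2/2$. Since $y$ is normal on $R^{d-1}$ and $d\ge2$, we can choose $\psi$ with $\beta\ne0$.

Take an interior density $f_0$ and a point $x$ of depth $t_n/2$. In tail units, let $h_0$ be the radius of the ball about $x$ with expected count $k$. As in (12), $h_0\sim t_n/2$. Define $v$, $T$, $\rho$ and the coordinates (15) using $f_0$ and $h_0$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,3]$, and set

$$f_1\propto f_0\exp\{a\rho\,\psi(y)\chi(\zeta/h_0)\}.$$

The $j$th derivatives of the exponent are at most $Ca\epsilon h_0^{(p+1-j)/2}$. So $f_1\in\mathcal F$ for a small fixed $a>0$, and $f_1/f_0\to1$ uniformly.

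On the ball of radius $h_0+s$ about $x$, with $|s|\le1$, we have $|u-v|^2\le2h_0(\zeta+2)$. The bounds following (15) remain valid with $\zeta+2$ in place of $\zeta$ in the error terms. By dominated convergence, this ball has expected count $(e^s+o(1))k$ under either density. By Lemma 1, the nearest neighbor bandwidth is $h_0+o(1)$ under either density.

Lemma 2 now applies to $f_0$ and to $f_1$, with the same coordinates and the same $T$ and $\pi$. The normalizing constant of $f_1$ is absorbed in $g^*$. The two remainders differ by $a\rho\psi$ where the windows overlap, and both windows converge to the support of $\pi$. The extra assumption gives $\rho h_0^{p-1}\to0$, so (7) yields

$$\|S_1-S_0-a\rho\,\Pi\psi\|=o(\rho).$$

Evaluating at $(h_0,0)$, the two errors at $x$ differ by $(a\beta+o(1))\rho h_0^p$. This holds for every pair of samples from the respective events $\mathcal E_n$. For at least one of the two densities, the absolute error is therefore at least $a|\beta|\rho h_0^p/4$ throughout $\mathcal E_n$. Since $x$ has depth less than $t_n$ under both, (14) follows. $\square$

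## 5 Comparisons

Call an estimator *linear* if $\tilde f(x)=\sum_j\phi_n(x,X_j)$ for a nonrandom function $\phi_n$. This covers series estimates and kernel estimates of any order with nonrandom smoothing parameters, which may depend on $x$. These methods reach no further, in order of depth, than the bound $O_p(\log\Lambda)$ found for the sample itself.

**Theorem 4** *If a linear estimator reaches depth $t_n$, then $t_n=O(\log\Lambda)$.*

**Proof:** Otherwise, along a subsequence, the estimator reaches a depth $2t$ with $\log\Lambda\ll t\ll\Lambda$. Take an interior density $f_0=e^{g_0}$ and a point $x$ of depth $t$. Work in the original units and put $r(u)=g_0(x)-g_0(u)$.

Suppose a function $J$ vanishes for $r\le-\Lambda/2$, is constant for $r\ge\Lambda/2$, and satisfies

$$|J^{(j)}|\le\eta\Lambda^{1-j},\qquad0\le j\le p+1. \tag{16}$$

Where $|r|\le\Lambda/2$ we have $\langle u\rangle^\alpha\asymp\Lambda$. The chain rule then gives $\|D^j(J\circ r)\|\le C\eta\langle u\rangle^{\alpha-j}$ everywhere. For small $\eta$, (4) gives $\int f_0e^{J(r)}\to1$, and the normalized density belongs to $\mathcal F$.

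Let $q=p+2$ and $a(r)=sr(1-4r^2/\Lambda^2)_+^q$. For a small fixed $s\in(0,1)$, this function satisfies (16). Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $(-\infty,-2/3]$ and to 0 on $[-1/3,\infty)$. Define

$$f_1\propto f_0e^{a(r)},\qquad f_2\propto f_0e^{J(r)},\qquad J(r)=\log\frac{1+\chi(r/t)e^{a(r)}}2.$$

We check (16) for this $J$. It is bounded, and is constant on each side of $[-\Lambda/2,-t/3]$. On $[-\Lambda/4,-t/3]$ we have $a\le-ct$, so the derivatives of $J$ are smaller than any power of $1/\Lambda$. On $[-\Lambda/2,-\Lambda/4]$, put $\sigma=1+2r/\Lambda$. Then $-a\asymp\Lambda\sigma^q$ and $|a^{(j)}|\le C|a|(\Lambda\sigma)^{-j}$. For $1\le j\le p+1$,

$$|J^{(j)}|\le C(\Lambda\sigma)^{-j}e^a\sum_{i=1}^j|a|^i\le C(\Lambda\sigma)^{-j}|a|^{j/q}\le C\Lambda^{-j+j/q}=o(\Lambda^{1-j}).$$

Thus $f_1,f_2\in\mathcal F$. At the fitting point, $f_1(x)\sim f_0(x)$ and $f_2(x)\sim f_0(x)/2$.

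Where $\chi(r/t)\ne1$ we have $f_0e^{a(r)}\le n^{-1}e^{-t/3}$. By (4), the integral of $f_0e^{a(r)}$ over that set is $o(1/n)$. So $f_2$ is within $o(1/n)$ in $L^1$ of a mixture of $f_0$ and $f_1$.

Let $\varphi_n$ be the characteristic function of $\phi_n(x,X_1)/f_0(x)$. Under $f_0$ and under $f_1$, consistency gives $\varphi_n(\omega)^n\to e^{i\omega}$ locally uniformly. Taking continuous logarithms,

$$\varphi_n(\omega)=1+i\omega/n+o(1/n).$$

This expansion then holds under every mixture of the two, and hence under $f_2$. So under $f_2$ we have $\tilde f(x)/f_0(x)\to1$, and therefore $\tilde f(x)/f_2(x)\to2$. This contradicts consistency. $\square$

**Corollary 1** *For the class (3), with $p\ge1$ and $k$ satisfying (2), the conditions for reaching depth $t_n$ are those in Table 1.*

| Method | Reaches depth $t_n$ |
|---|---|
| A linear estimator | only if $t_n=O(\log\log n)$ |
| Spherical estimate, $d\ge2$ | if and only if $t_n\ll(\log n)^{2p/(3p+1)}$ |
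| Vertex estimate, $d\ge1$ | if and only if $t_n\ll(\log n)^{p/(p+1)}$ |
| Some estimator | if and only if $t_n\ll(\log n)^{p/(p+1)}$ |

Table 1: Ratio consistency on $\{x:nf(x)\ge e^{-t_n}\}$, uniformly over $\mathcal F$.

**Proof:** The first row is Theorem 4. Let $\gamma$ be the exponent in any other row, and note that $1/2\le\gamma<1$. If $t_n\ll\Lambda^\gamma$, then by (2) we may increase $t_n$ so that $\log k\ll t_n\ll\Lambda^\gamma$, and apply (9) or (13). Otherwise $t_n\ge b\Lambda^\gamma$ along a subsequence, for some $b>0$. Apply Theorem 2 at depth $b\Lambda^\gamma/2$, or (14) with $b\Lambda^\gamma$ in place of $t_n$. $\square$

For $p=1,2,3$ the optimal exponents are $1/2$, $2/3$ and $3/4$. The spherical exponents are $1/2$, $4/7$ and $3/5$, and they remain below $2/3$ for every $p$. Thus a quadratic vertex fit reaches further than a spherical fit of any degree, even though the higher degree is granted more derivatives. This contrasts with smoothing at a fixed interior point, where the kernel affects only constants and a spherical kernel is optimal for local linear regression (Fan et al., 1997).

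The distances involved can be large. For $\alpha=2$, depth $t$ lies at a distance of order $t/\sqrt{\log n}$ from the contour $nf=1$. The quadratic vertex estimate is therefore consistent in ratio at distances $o((\log n)^{1/6})$ beyond that contour, and these may tend to infinity.

All of these rates are in powers of $\log n$, so they need not give accurate approximations at moderate sample sizes. Polynomial tails, and depths of order $\log n$, are not covered by the error bounds.

## REFERENCES

ALBERT, C., DUTFOY, A. and GIRARD, S. (2020). Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* **23**, 349-380.

BALKEMA, G. and EMBRECHTS, P. (2007). *High Risk Scenarios and Extremes: A Geometric Approach.* European Mathematical Society, Zürich.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* **9**, 323-375.

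CAI, J.-J., EINMAHL, J. H. J. and DE HAAN, L. (2011). Estimation of extreme risk regions under multivariate regular variation. *Ann. Statist.* **39**, 1803-1826.

DASKALAKIS, C., KONTONIS, V., TZAMOS, C. and ZAMPETAKIS, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. arXiv:2106.15908.

DE VALK, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* **19**, 687-717.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145-170.

FAN, J., GASSER, T., GIJBELS, I., BROCKMANN, M. and ENGEL, J. (1997). Local polynomial regression: Optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.* **49**, 79-99.

FUKUNAGA, K. and HOSTETLER, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* **21**, 32-40.

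HALL, P. and TAO, T. (2002). Relative efficiencies of kernel and local likelihood density estimators. *J. Roy. Statist. Soc. Ser. B* **64**, 537-547.

HJORT, N. L. and JONES, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24**, 1619-1647.

LOADER, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24**, 1602-1618.

PARK, B. U., KIM, W. C. and JONES, M. C. (2002). On local likelihood density estimation. *Ann. Statist.* **30**, 1480-1495.

RYTER, D. B. and DÜMBGEN, L. (2024). On the tails of log-concave density estimators. arXiv:2409.17910.

STRÄHL, C., ZIEGEL, J. F. and DÜMBGEN, L. (2018). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

WEISSMAN, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assn.* **73**, 812-815.
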